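# A Short Proof of Homotopy Convergence for Multiobjective Optimization on Unbounded Convex Feasible Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of Xing and Wu for the combined homotopy of a multiobjective optimization problem (MOP). Suppose that the data are $C^2$, the constraints are convex and strictly feasible, and there is no weak solution at infinity. Then a bounded $C^1$ path leads to the solution set of the KKT system from almost every interior starting point whose weights satisfy an explicit necessary condition. The proof consists of a change of variables, one inequality and a volume estimate. It uses no differential topology. The path has nonvanishing velocity if the Hessians are locally Lipschitz, and an example shows that this can fail for $C^2$ data.

**Keywords:** Multiobjective Optimization Problem; Unbounded Feasible Set; Combined Homotopy; Global Convergence

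## 1. Introduction

Decision problems with several competing goals lead to the program

$$(MOP)\qquad \min f(x)\quad \text{s.t.}\quad g(x)\le 0,\quad x\in R^n,$$

where $f:R^n\to R^p$ and $g:R^n\to R^m$ are twice continuously differentiable. A homotopy method looks for a Karush-Kuhn-Tucker (KKT) point by following a curve from an arbitrary interior point.

In 1978, Chow, Mallet-Paret and Yorke [1] used Sard's theorem to obtain such curves, for $C^2$ maps and almost every starting point. Lin, Zhu and Sheng [2] in 2003, and Song and Yao [3] in 2008, treated MOP on bounded sets by combined homotopies. Xu, Yu, Feng and Dang [4,5] treated variational inequalities on unbounded sets, using in [5] the notion of a solution at infinity. In 2012, Xing and Wu [6] carried this notion over to MOP. Their proof combines the parametrized Sard theorem, the inverse image theorem and the classification of one-dimensional manifolds with case analyses of the multipliers and of the end of the curve. The same tools are used in the recent work [7] on bounded sets.

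This paper gives a simpler proof of the main theorem of [6]. In suitable coordinates the homotopy becomes $\xi+tG(\xi)=\xi^0$. Its solution curves are traced by a flow that preserves volume, so almost none of them stays in a compact set. One inequality bounds the point and the multipliers, and therefore it is $t$ that escapes. Two hypotheses of [6] turn out to be unnecessary. The printed statement also needs two corrections and a clarification of the word "smooth". All three are forced by counterexamples (Remark 3.1).

Several ingredients are borrowed. The vector field is that of the basic differential equation of Garcia and Zangwill [8], and the volume argument is the one behind Poincaré's recurrence theorem. For $C^2$ maps, Lemma 3.1 is essentially the result of [1]. Level sets of less regular maps are studied, by other means, in [9]. Inequality (5) refines a computation in [6], and its use for the multipliers is the classical Slater-point bound.

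Section 2 rewrites the homotopy and recalls two facts about differential equations. Section 3 proves the theorem and discusses its hypotheses.

We write $\Omega=\{x:g(x)\le0\}$ and $\Omega^0=\{x:g(x)<0\}$. The nonnegative and positive orthants are $R^k_+$ and $R^k_{++}$. The Jacobian matrices are $\nabla f$ and $\nabla g$, and $e=(1,\dots,1)^T$, $U=\operatorname{diag}(u)$.

## 2. Preliminaries

The KKT system of MOP asks for $\omega=(x,\lambda,u)\in\Omega\times R_+^{p+m}$ with

$$\nabla f(x)^T\lambda+\nabla g(x)^Tu=0,\qquad Ug(x)=0,\qquad e^T\lambda=1. \tag{1}$$

For $\omega^0=(x^0,\lambda^0,u^0)\in\Omega^0\times R_{++}^{p+m}$, the homotopy equation of [6] is

$$H_{\omega^0}(\omega,\mu)=\begin{bmatrix}(1-\mu)\big(\nabla f(x)^T\lambda+\nabla g(x)^Tu\big)+\mu(x-x^0)\\ Ug(x)-\mu U^0g(x^0)\\ (1-\mu)(1-e^T\lambda)e-\mu(\lambda-\lambda^0)\end{bmatrix}=0. \tag{2}$$

At $\mu=0$ it reduces to the equations (1). Let $H_{\omega^0}^{-1}(0)$ be its solution set in $D\times(0,1]$, where $D=\Omega^0\times R^p\times R^m_{++}$.

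Put

$$t=\frac{1-\mu}{\mu},\qquad v=-Ug(x),\qquad \xi=(x,\lambda,v).$$

The map $\omega\mapsto\xi$ is a $C^2$ diffeomorphism of $D$ onto itself, with $u_i=-v_i/g_i(x)$. Dividing (2) by $\mu$ turns it into

$$\xi+tG(\xi)=\xi^0,\qquad G(\xi)=\big(\nabla f(x)^T\lambda+\nabla g(x)^Tu,\ \ (e^T\lambda-1)e,\ \ v\big), \tag{3}$$

where $G$ is $C^1$ on $D$. The last two blocks of (3) can be solved explicitly:

$$v=\mu v^0,\qquad \lambda=\frac{\lambda^0+pt\,\bar\lambda}{1+pt},\qquad\text{where}\quad \bar\lambda=\lambda^0+\frac{1-e^T\lambda^0}{p}\,e. \tag{4}$$

Thus $\lambda\to\bar\lambda$ as $\mu\to0$, and a solution of (1) can be reached only if $\lambda^0$ belongs to

$$\Lambda=\{\lambda^0\in R^p_{++}:\bar\lambda\ge0\}.$$

This set contains every positive vector with $e^T\lambda^0\le1$.

We need two textbook facts. In both, $V$ is a continuous vector field on an open set $W\subset R^k$, and a *maximal solution* $z:[0,T)\to W$ of $\dot z=V(z)$ is one that cannot be continued forward.

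**Lemma 2.1** [10, Chapter II, Theorem 3.1] Maximal solutions exist from every initial point. If $T<\infty$, then $z$ eventually leaves every compact subset of $W$.

**Lemma 2.2** (Kamke [10, Chapter II, Theorem 3.2]) Let continuous fields $V_j$ converge to $V$ uniformly on compact sets, and let $z_j$ be a maximal solution for $V_j$ with $z_j(0)=a$. Then there is a maximal solution $z:[0,T)\to W$ for $V$ with $z(0)=a$, and a subsequence of $(z_j)$ which, on each compact subinterval of $[0,T)$, is eventually defined and converges uniformly to $z$.

## 3. Main Results

**Definition 3.1** [6] A *weak solution at infinity* of MOP is a sequence $x^k\in\Omega$ with $\|x^k\|\to\infty$, together with weights $\lambda^k\in R^p_+$, $e^T\lambda^k=1$, such that for every $y\in\Omega$,

$$(\lambda^k)^T\nabla f(x^k)(y-x^k)\ge0\quad\text{for all large }k.$$

In [6], $y$ is also placed in balls around $x^k$. Their radii are chosen after $y$, as Example 3.1 of that paper shows, so they impose no restriction.

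**Example 3.1** Let $f(x)=\exp(-x)$ and $g(x)=-x$ on $R$. Then $x^k=k$ is a weak solution at infinity, and (1) has no solution.

By a *path* we mean an injective $C^1$ map defined on an interval $[0,T)$. It is *regular* if its velocity never vanishes.

**Theorem 3.1** Suppose that:

- (A) $\Omega^0$ is nonempty;
- (B) $f$ and $g$ are $C^2$, and every $g_j$ is convex;
- (C) MOP has no weak solution at infinity.

Then, for almost all $\omega^0\in\Omega^0\times\Lambda\times R^m_{++}$, the set $H_{\omega^0}^{-1}(0)$ contains a bounded path $\Gamma_{\omega^0}$ in $\Omega^0\times R^{p+m}_{++}\times(0,1]$ that starts from $(\omega^0,1)$ and along which $\mu\to0$. Its limit set is nonempty and consists of points $(\omega^*,0)$ with $\omega^*$ a solution of (1). If the Hessians of $f$ and $g$ are locally Lipschitz, in particular if $f$ and $g$ are $C^3$, the path is regular.

For each fixed $\lambda^0\in R^p_{++}$ with $e^T\lambda^0=1$, the same conclusions hold for almost all $(x^0,u^0)$.

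The proof rests on two results. The first supplies the path and the second bounds it.

**Lemma 3.1** Let $D\subset R^d$ be any open set and let $G:D\to R^d$ be $C^1$. For almost all $\eta\in D$ there is a path $z=(\xi,t)$ in $D\times[0,\infty)$ that starts from $(\eta,0)$, satisfies $\xi+tG(\xi)=\eta$, and eventually leaves every compact subset of $D\times R$. If $G'$ is locally Lipschitz, the path is regular.

**Proof:** Put $F(\xi,t)=\xi+tG(\xi)$, and define a continuous vector field $V$ on $D\times R$ by

$$V^Tw=\det\begin{bmatrix}F'\\ w^T\end{bmatrix}\qquad(w\in R^{d+1}).$$

Then $F'V=0$, and the $t$-component of $V$ equals $1$ wherever $t=0$. Call a maximal solution of $\dot z=V(z)$, $z(0)=(\eta,0)$, a *trajectory from* $\eta$. Along it $F=\eta$. Also $t(s)>0$ for $s>0$, since a first return to $t=0$ would have $\dot t\le0$. If $G'$ is locally Lipschitz, solutions are unique, so a trajectory never meets a zero of $V$. Set

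$$J(z)=\int_0^T\exp(-\|z(s)\|^2)\,ds.$$

Suppose first that $G$ is $C^2$, and let $z(\eta,\cdot)$ be the trajectory from $\eta$. The $C^1$ map $(\eta,s)\mapsto z(\eta,s)$ is injective. Indeed, $F$ recovers $\eta$, and a repeated point would make the trajectory periodic and return it to $t=0$. Differentiating $F(z(\eta,s))=\eta$ gives

$$\begin{bmatrix}F'\\ V^T\end{bmatrix}\frac{\partial z}{\partial(\eta,s)}=\begin{bmatrix}I&0\\ *&\|V\|^2\end{bmatrix}.$$

The first factor has determinant $\|V\|^2\ne0$, so the map has Jacobian determinant $1$. By change of variables,

$$\int_DJ(z(\eta,\cdot))\,d\eta\le\int_{R^{d+1}}\exp(-\|w\|^2)\,dw<\infty.$$

For $G$ of class $C^1$, take smooth maps $G_j$ that converge to $G$, with their first derivatives, uniformly on compact sets. Their fields $V_j$ converge to $V$ uniformly on compact sets, and their trajectories $z_j$ obey the bound just proved. By Fatou's lemma, $\liminf_jJ(z_j(\eta,\cdot))<\infty$ for almost all $\eta$. For such $\eta$, apply Lemma 2.2 to a subsequence on which $J$ is bounded. This gives a trajectory of $V$ from $\eta$ with $J<\infty$.

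Lemma 2.2, applied with $V_j=V$ to a minimizing sequence, now gives a trajectory $z$ from $\eta$ with least $J$. It is injective, because cutting out a loop would decrease $J$.

Finally, $z$ eventually leaves every compact set $K\subset D\times R$. If $T<\infty$, this is Lemma 2.1. If $T=\infty$, the speed is bounded on a compact neighborhood of $K$, so every visit to $K$ is followed by a stay of fixed duration in that neighborhood. Arbitrarily late visits would make $J(z)$ infinite. $\square$

**Theorem 3.2** (Boundedness) Under (A)-(C), the set $H_{\omega^0}^{-1}(0)$ is bounded for every $\omega^0\in\Omega^0\times\Lambda\times R^m_{++}$.

**Proof:** By (4), $\lambda$ is positive and bounded, and $-u^Tg(x)=\mu c$, where $c$ is the sum of the entries of $v^0$. Let $y\in\Omega$. Convexity gives

$$u^T\nabla g(x)(y-x)\le u^Tg(y)+\mu c.$$

Multiplying the first block of (3) by $(y-x)^T$, we therefore obtain

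$$(x-x^0)^T(x-y)-t\,u^Tg(y)\ \le\ t\,\big[\lambda^T\nabla f(x)(y-x)+\mu c\big]. \tag{5}$$

Since $u^Tg(y)\le0$ and $t\mu\le1$, it follows that

$$t\,\lambda^T\nabla f(x)(y-x)\ge(x-x^0)^T(x-y)-c.$$

For fixed $y$, the right side is positive when $\|x\|$ is large. A sequence of zeros with $\|x^k\|\to\infty$ would thus be a weak solution at infinity, with weights $\lambda^k/e^T\lambda^k$. By (C), $x$ is bounded.

Now take $y=x^0$ in (5). For $t>0$ this gives

$$-u^Tg(x^0)\le\lambda^T\nabla f(x)(x^0-x)+c.$$

The right side is bounded, $u>0$ and $g(x^0)<0$, so $u$ is bounded. For $t=0$ we have $u=u^0$. $\square$

**Proof of Theorem 3.1:** Apply Lemma 3.1 to (3). Diffeomorphisms preserve null sets, so for almost all $\omega^0$ we obtain a path in $H_{\omega^0}^{-1}(0)$ starting from $(\omega^0,1)$. It is regular if the Hessians are locally Lipschitz. For $\lambda^0\in\Lambda$, it is bounded by Theorem 3.2, and $\lambda>0$ by (4).

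Fix $\varepsilon>0$. Where $\mu\ge\varepsilon$, both $v_i=\mu v_i^0$ and $-g_i(x)=\mu v_i^0/u_i$ are bounded away from zero, and $t\le1/\varepsilon$. These points $(\xi,t)$ lie in a compact subset of $D\times R$, which the path eventually leaves. Hence $\mu\to0$.

The path is bounded, so it has limit points $(\omega^*,0)$. Each has $\omega^*\in\Omega\times R_+^{p+m}$ and, by continuity, $H_{\omega^0}(\omega^*,0)=0$. This is (1).

If $e^T\lambda^0=1$, then $\lambda\equiv\lambda^0$ by (4). Delete the $\lambda$-block from (3) and apply the same argument in the variables $(x,v)$. $\square$

**Remark 3.1** Theorem 3.1 of [6] also assumes positive independence of the active constraint gradients, and a lower bound on $\nabla f(x)(x-y^0)$ over $\Omega$ for some $y^0\in\Omega^0$. Neither was used above. The remaining differences from the printed statement are necessary.

1) Its condition (D) says that MOP *has* a weak solution at infinity. The abstract and proof of [6] show that "has no" is meant. Example 3.1 refutes the printed version.

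2) It allows almost all $\lambda^0\in R^p_{++}$, although its proof uses $e^T\lambda^0=1$. By (4), the conclusion fails for every $\lambda^0\notin\Lambda$, for instance near $(3,1)$. Thus $\Lambda$ is the largest possible set of initial weights.

3) It asserts a "smooth curve" for $C^2$ data. In that case $H$ is only $C^1$, whereas the Sard lemma quoted in [6] needs $H\in C^2$. The corresponding assumptions in [4] amount to $C^3$ data. For such data our path is regular, and hence an embedded arc. For $C^2$ data a regular path need not exist, as the next example shows. The example plays no part in the proof above.

**Example 3.2** Let $n=2$, $p=m=1$, $g\equiv-1$ and $f(x)=\varphi_1(x_1)+\varphi_2(x_2)$, where

$$\varphi_i'(x)=x+\sum_{k\ge1,\ k\equiv i\ (\mathrm{mod}\ 2)}\frac{a_k}{N_k}\sin N_kx,\qquad a_k=\frac{80}{k!}.$$

The integers $N_1<N_2<\cdots$ are chosen below, with $N_1$ so large that $\sum a_k/N_k\le1/4$. Then $f$ is $C^2$ and $\nabla f(x)^T-x$ is bounded, so (A)-(C) and the two extra hypotheses of [6] hold. *If $x^0\in[4,5]^2$, no path in $H_{\omega^0}^{-1}(0)$ from $(\omega^0,1)$ along which $\mu\to0$ is regular.*

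**Proof:** Take such a path. For $t>0$ put $r=1/(t\lambda)$. By (4), $t\lambda=t(\lambda^0+t)/(1+t)$, which has positive derivative in $t$ and runs from $0$ to $\infty$. Choose a compact parameter interval $S_1$ that $r$ maps onto $[1/2,1]$. On $S_1$, equation (3) gives $x_i\in[1,3]$ and

$$r=R_1(x_1)=R_2(x_2),\qquad R_i(x)=\frac{\varphi_i'(x)}{x_i^0-x}.$$

Hence

$$\dot r=R_1'(x_1)\dot x_1=R_2'(x_2)\dot x_2. \tag{6}$$

It suffices to find a point with $\dot x_1=\dot x_2=0$. There $\dot t=0$ by (6), and $\lambda$, $\mu$ and $u=\mu u^0$ are functions of $t$.

Read the subscripts of $x$ and $R$ modulo $2$. Let $P_k$ be $R_k$ with its series stopped at index $k$, the series being empty for $k=-1,0$. On $[1,3]$, the $R_k'$ are bounded by an absolute constant, and

$$|P_{-1}'|,\ |P_0'|\le5,\qquad |R_k'-P_k'|\le4a_{k+2},\qquad |R_k-P_k|=O(1/N_{k+1}).$$

All bounds here and below are uniform in $\omega^0$ and in the path. We construct compact intervals $S_1\supset S_2\supset\cdots$ such that

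- (i) $x_k(S_k)$ has length at least $2\pi/N_k$;
- (ii) $|P_{k-2}'|\le a_k/8$ on $x_k(S_k)$, and $|P_{k-1}'|\le a_{k+1}/8$ on $x_{k+1}(S_k)$.

For $k=1$ these hold if $N_1$ is large, since $r$ varies by $1/2$ on $S_1$.

Given $S_k$, the interval $x_k(S_k)$ contains two consecutive multiples of $\pi/N_k$. At these points $P_k'-P_{k-2}'$ has opposite signs and modulus at least $a_k/4$. Thus $P_k'\ge a_k/8$ at one of them, say at $x_k(s_k)$ with $s_k\in S_k$, and $P_k'<0$ at the other. Between them lies an interval $I$ that $P_k'$ maps onto $[a_{k+2}/16,\,a_{k+2}/8]$. Choose $S_{k+1}\subset S_k$ with $x_k(S_{k+1})=I$. Then (ii) holds for $k+1$.

Since $P_k''$ is bounded in terms of $N_1,\dots,N_k$, the increment of $P_k$ over $I$ has a positive lower bound depending only on these numbers. For large $N_{k+1}$, the same is true of the increment of $R_k$ over $I$. It is then true of the variation of $r$ on $S_{k+1}$, and so of the length of $x_{k+1}(S_{k+1})$. Enlarging $N_{k+1}$ gives (i).

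At $s_k$ we have $|R_k'(x_k)|\ge a_k/8-4a_{k+2}$ and $|R_{k+1}'(x_{k+1})|\le5a_{k+1}$. As $\dot x$ is bounded on $S_1$, (6) yields $\dot x_k(s_k)\to0$. Both coordinates are constant on $\bigcap_kS_k$, because $x_k(S_{k+1})$ has length at most $\pi/N_k$. If this intersection has positive length, we are done. Otherwise it is a point $s^*$ and $s_k\to s^*$. Taking odd and even $k$ gives $\dot x_1(s^*)=\dot x_2(s^*)=0$. $\square$

## 4. Conclusion

For $C^2$ data with convex, strictly feasible constraints and no weak solution at infinity, the combined homotopy leads to the KKT set from almost every interior starting point with weights in $\Lambda$. Preservation of volume gives the path, and inequality (5) gives all the bounds that are not explicit in (4). The path is regular when the Hessians are locally Lipschitz, but not in general. If the objectives are convex as well, each limit $x^*$ minimizes $\bar\lambda^Tf$ over $\Omega$ and is therefore a weak efficient solution.
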